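# Robust Online Regression in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regret compares an online learner with the best fixed predictor on the rounds that are not outliers. Consider $d$-dimensional linear regression with predictors of norm at most $B$. Known polynomial-time algorithms pay roughly $\min\{B,d\}$ for every outlier. Exhaustive search pays only a constant, but takes time exponential in $d$.

We show that exhaustive search is not needed. For every fixed $\gamma>0$ and every $\delta\in(0,1/2]$ we give a deterministic algorithm whose robust regret, with $k$ outliers in $T$ rounds, is at most $O(k)+\delta T+N$. It takes time $N$ per round, where
$$N=\exp\big(O(d^{1/2+\gamma}\ln^3(dB/\delta))\big).$$
Both the good data and the outliers may be chosen adversarially, and $k$ need not be known. A randomized variant learns halfspaces of margin $1/B$ with the same bound on its expected number of mistakes.

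The main tool is an online procedure that sorts any stream into subexponentially many overlapping lists. For every linear function, almost all of the stream splits into lists on which that function is either small or anti-concentrated. We show that the exponent $1/2$ is optimal for such a procedure.

# 1 Introduction

We first define the setting and the performance measure, and then review what is known about them.

**Definition 1.1.** (Online regression with outliers)
In round $t=1,\dots,T$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$ and then sees $y_t\in\mathbb R$. There is an unknown set $\mathcal I$ of good rounds, on which $|x_t|\le1$ and $|y_t|\le1$, where $|\cdot|$ is the Euclidean norm. The other $k=T-|\mathcal I|$ rounds are outliers. Nothing else is assumed about the data.

**Definition 1.2.** (Robust regret [25])
For $\mathcal H=\{h\in\mathbb R^d:|h|\le B\}$,
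$$\text{Robust-Regret}_T(\mathcal H,\mathcal I)=\max_{h\in\mathcal H}\sum_{t\in\mathcal I}\Big((\hat y_t-y_t)^2-(\langle h,x_t\rangle-y_t)^2\Big).$$

The range of interest is $B=\mathrm{poly}(d)$. For example, features and coefficients in $[-1,1]$ correspond to $B=d$ after rescaling. Outliers with large $|x_t|$ or $|y_t|$ are easily removed. The difficulty lies in leverage points, which look ordinary but on which $\langle h,x_t\rangle$ is very large for the unknown best $h$.

## Statistics: Regression Setting

Random subsampling [13] looks for $d$ points that contain no outlier. With an $\epsilon$-fraction of outliers this takes about $e^{\epsilon d}$ attempts. Polynomial-time estimators with dimension-free error need distributional assumptions, such as certifiably bounded fourth moments of the covariates [18]. The method of [8] allows arbitrary covariates, but only labels may be corrupted, and only at random times.

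## Machine Learning: Halfspaces with Noise

The reduction of Kearns and Li [17] tolerates a noise rate of order $(\ln d)/d$ in polynomial time. Under an assumption on random XOR formulas, no polynomial-time learner approximates the optimal error within a constant factor [9].

Subexponential algorithms are known for agnostic learning of disjunctions [10, 16] and for noise-free functions of a few halfspaces [1]. The recent preprint [24] studies subexponential agnostic learning of compositions of halfspaces. These works concern batch learning, and efficient batch learners do not in general yield efficient online learners [6].

## Adversarial Online Learning

Tiedemann [25] introduced robust regret and proposed two ways of controlling it. The first runs one learner for each of the $\binom Tk$ ways of leaving out $k$ rounds, which is infeasible. The second uses adaptive regret. It is efficient, but pays the regret of the base learner again after every outlier.

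Van Erven et al. [12] made the cost of outliers additive by filtering large gradients; see [27] for unbounded domains. Their cost per outlier is the diameter of the domain times the gradient bound, which here is of order $B$ or more. Table 1 shows what these and other standard techniques give in our setting.

| Algorithm | Cost per outlier | Time per round |
|---|---|---|
| Gradient filtering [12] | order $B$ or more | polynomial |
| Adaptive regret [25] with least squares | $O(d\ln(BT))$ | polynomial |
| Exponential weights on a net of $\mathcal H$ | $O(1)$ | $(B/\delta)^{O(d)}$ |
| Polynomial regression [16, 23] | $O(1)$ | $\exp(\tilde O(B))$ |
| **Theorem 4.1**, fixed $\gamma>0$ | $O(1)$ | $\exp(\tilde O(d^{1/2+\gamma}))$ |
| **Theorem 4.1** | $O(\ln^4d)$ | $\exp(\tilde O(\sqrt d))$ |

Table 1: Coefficient of $k$ in the robust regret bound, when a further term $\delta T$ is allowed. $\tilde O$ hides powers of $\ln(dB/\delta)$.

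For $B\ge d$, each of the earlier methods either needs exponential time or has a vacuous guarantee once a $1/d$ fraction of the rounds are outliers. We obtain a constant cost per outlier, which is the optimal order, while reducing the exponent of the running time from $d$ to nearly $\sqrt d$. To our knowledge this is the first subexponential-time online algorithm, for regression or for halfspaces, that tolerates a constant fraction of adversarial outliers in this range.

## Outline

In chapter 2 we show that few quadratic tests suffice to control a fourth moment. In chapter 3 we use this to build, online, a small family of lists that replaces the $\binom Tk$ subsets of [25]. In chapter 4 we run least squares on these lists and prove the main theorems.

Two ideas are borrowed. Making progress by rescaling the space goes back at least to [11]. Gaining structure at a cost of $\exp(\tilde O(\sqrt d))$ appears in work on the log-rank conjecture [20], on sum-of-squares rounding [4] and in [1]. The main new steps are lemma 2.1 and the construction in chapter 3.

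# 2 A First Pass: Fourth Moments from Quadratic Tests

## 2.1 Framework

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. Running times count operations on real numbers, with exact eigendecompositions and elementary functions.

**Definition 2.1.** (Test)
Fix a matrix $\Lambda\succeq0$. A test is a pair $(\Pi,\tau)$ of an orthogonal projection and a tolerance $\tau>0$. A vector $z$ passes the test if
$$\tfrac12\operatorname{tr}(\Lambda\Pi)-\tau\le|\Pi z|^2\le2\operatorname{tr}(\Lambda\Pi)+\tau .$$

For $A\succeq0$, let $\Pi_s$ project onto the eigenvectors of $A$ with eigenvalue above $s$. The *tests of $A$* are the tests $(\Pi_s,\tau)$ with $0\le s<\|A\|$. Their number is at most the dimension. Since $A=\int_0^{\|A\|}\Pi_s\,ds$, a vector that passes them all satisfies
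$$\tfrac12\operatorname{tr}(\Lambda A)-\tau\|A\|\le z^\top Az\le2\operatorname{tr}(\Lambda A)+\tau\|A\|.\tag{1}$$

A *moment tensor* is a finite sum $K=\sum_ia_i^{\otimes4}$. We view it as a symmetric 4-linear form and write $K(z)=K(z,z,z,z)=\sum_i\langle a_i,z\rangle^4$.

## 2.2 A Small Family of Tests

If $z$ is a centered Gaussian vector with covariance $\Lambda$, then $\mathbb EK(z)\le3\|\Lambda\|_F^2\|K\|_F$. Up to a small perturbation, every vector that passes certain tests obeys a similar bound. In dimension $R^2$, the number of tests is exponential only in $R$.

**Lemma 2.1.** (Tests for a Moment Tensor)
Let $R\ge1$, $\sigma>0$ and $0<\theta\le1$. On a space of dimension at most $R^2$, let $K$ be a moment tensor and let $\Lambda\succeq0$ satisfy $\|\Lambda\|_F\le\sigma$. There is a family $\mathcal P(K)$ of at most
$$\exp\big(CR\theta^{-2}\ln(2R)\big)$$
projections, computable in time polynomial in this bound, with the following property. If $z$ passes $(\Pi,\theta\sigma R)$ for every $\Pi\in\mathcal P(K)$, then some $z'$ satisfies
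$$|z-z'|^2\le C_1\theta\sigma R,\qquad K(z')\le C_1\sigma^2\|K\|_F .$$

The proof is given in appendix A. It obtains $z'$ from $z$ by a proximal step on $K$. A sketch with about $R/\theta^2$ entries then determines a matrix $G$ such that the gradient of $K$ at $z'$ is essentially $4Gz'$, modulo a small known subspace. We test $z$ against every matrix and subspace that can arise from a sketch.

# 3 Leaving Out Data Points Online

In this chapter all points satisfy $|x_t|\le1$, and labels play no role.

## 3.1 Framework

Fix $d\ge2$, $B\ge2$, $0<\delta\le1/2$, a horizon $T$ and an integer $1\le m\le\lceil\ln d\rceil$. The parameter $m$ trades running time against robustness. Let
$$\ell_T=\ln\frac{dB\ln(3T)}{\delta},\qquad N_T=\exp\big(Cm^{12}d^{\frac12+\frac3{2m}}\ell_T^3\big).$$
By our convention on $C$, the symbol $N_T$ absorbs fixed powers of itself and of $\ln T$.

**Definition 3.1.** (Balanced list)
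A list is a set $S$ of rounds. Given $h$, let $\rho_S=\max_{t\in S}|\langle h,x_t\rangle|$. The list is *$\alpha$-balanced for $h$* if $\rho_S<1$, or if at least $\alpha|S|$ of its rounds satisfy
$$|\langle h,x_t\rangle|\ge\frac{\rho_S}{6\sqrt d}.$$

Thus a balanced list contains an extreme leverage point only if $\langle h,x_t\rangle$ is large on a sizeable part of the list. We construct such lists by repeatedly changing coordinates.

**Definition 3.2.** (Frame)
A frame is a triple $(P,Q,M)$ of $d\times d$ matrices, with $M$ positive diagonal and $P^\top MQ=I$. It is *valid for $h$* if $|Ph|\le1$, and *valid for $x$* if $|Qx|\le1$. With $q=\lceil\log_2d\rceil$, put
$$\Phi=(\operatorname{tr}M^{2q})^{1/(2q)},\qquad\bar M=M/\Phi,\qquad\Lambda=\bar M^{2q},\qquad\sigma=\|\Lambda\|_F .$$
We call $\Phi$ the potential. Tests in a frame always refer to its matrix $\Lambda$.

Note that $\operatorname{tr}\Lambda=1$, $\sigma\ge d^{-1/2}$ and $\|\bar M\|\le1$. Moreover
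$$\langle h,x\rangle=\Phi\,\langle Ph,\bar MQx\rangle,$$
so $|\langle h,x\rangle|\le\Phi$ when the frame is valid for both vectors. The *root frame* $(I/B,I,BI)$ is valid for all of $\mathcal H$ and all points, and has $\Phi\le2B$.

A vector that fails a test allows us to lower the potential.

**Lemma 3.1.** (Children of a Frame)
From a frame and a test $(\Pi,\tau)$ one can compute two *data children* and two *comparator children*. These are frames of potential at most $\Phi e^{-\tau/(10q)}$ with the following properties.

1. The data children are valid for every $h$ for which the parent is valid. If the parent is valid for $x$ and $Qx$ fails the test, one of them is valid for $x$.
2. The same holds for the comparator children, with $(h,P)$ and $(x,Q)$ exchanged.

*Proof.* By symmetry it suffices to construct the data children. Let $p=\operatorname{tr}(\Lambda\Pi)$. For failure of the upper and of the lower inequality, respectively, take
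$$A=I+\frac{\Pi}{4q},\quad s=\frac{2p+\tau}{5q}\qquad\text{and}\qquad A=I-\frac{\Pi}{4q},\quad s=\frac{\tau-p/2}{3q}.$$
The two inverses are $I-\Pi/(4q+1)$ and $I+\Pi/(4q-1)$. Hence a vector with $|z|\le1$ that fails on the corresponding side has $z^\top A^{-1}z\le1-s\le e^{-s}$.

Put $Q'=e^{s/2}A^{-1/2}Q$ and $M'=e^{-s/2}MA^{1/2}$. Then $P^\top M'Q'=I$, and $|Q'x|\le1$ for the failing point. The Lieb–Thirring inequality [19] states that $\operatorname{tr}(A^{1/2}XA^{1/2})^q\le\operatorname{tr}(A^qX^q)$ for $A,X\succeq0$. It gives
$$\operatorname{tr}(M'^\top M')^q\le\Phi^{2q}e^{-qs}\operatorname{tr}(A^q\Lambda).$$
The last trace is at most $1+0.3p$ in the first case and at most $1-0.2p$ in the second. In both cases the right side is at most $\Phi^{2q}e^{-\tau/5}$. Finally, take a singular value decomposition of $M'$ and absorb its orthogonal factors into $P$ and $Q'$. □

## 3.2 Cells

We now fix a frame and collect points that pass its tests. For a small constant $c_1$, let
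$$\Gamma=d^{1/(2m)},\qquad\theta=\frac{c_1}{m^4\Gamma},\qquad R_j=\Gamma^j,\qquad\tau_j=\theta\sigma R_j\quad(0\le j\le m).$$

Divide the coordinates into $m$ *bands*. For $1\le j<m$, band $j$ contains the coordinates with $\sigma/R_j<\Lambda_{ii}\le\sigma/R_{j-1}$. Band $m$ contains the rest. Then band $j$ has at most $R_j^2$ coordinates, and on it $\Lambda_{ii}\le\sigma\Gamma/R_j$. A subscript $j$ denotes the part of a vector in band $j$. On that band we always use lemma 2.1 with parameters $R_j,\sigma,\theta$.

A *cell* is a list whose capacity $n$ is divisible by $d^2$. It is filled in $d^2$ batches of equal size, with points for which the frame is valid. For each admitted round it stores $z_t=Qx_t$ and surrogates $z'_{t,1},\dots,z'_{t,m}$.

**Entry tests.** At the start of a batch, form
$$X=\sum_sz_sz_s^\top,\qquad K_j=\sum_s(z'_{s,j})^{\otimes4},$$
summing over the earlier batches of the cell. The entry tests of the batch are:

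- the tests of $X$ and of $\bar M\Lambda\bar M$, with tolerance $\tau_0$;
- the tests $(\Pi,\tau_j)$ for $\Pi\in\mathcal P(K_j)$ and $1\le j\le m$.

A round is admitted if $z_t$ passes all of them. We then compute surrogates with
$$|z_{t,j}-z'_{t,j}|^2\le C_1\tau_j,\qquad K_j(z'_{t,j})\le2C_1\sigma^2\|K_j\|_F,\qquad|z'_{t,j}|\le1.\tag{2}$$
By lemma 2.1, the first two conditions can be met by approximately minimizing the convex function $K_j$ over a ball. This takes polynomial time. Projecting onto the unit ball preserves both conditions and gives the third.

**Exit tests.** When the cell is full, let $\mathbb E$ denote the average over its rounds, and write $\Sigma[a]=\mathbb E\,a_ta_t^\top$. Let $\Pi_j$ project onto the eigenvectors of $\Sigma[z'_j]$ with eigenvalue above
$$\mu_j=\frac{\sigma}{R_j}\sqrt{\Gamma/\theta}.$$
Define
$$a_{t,j}=\bar M(I-\Pi_j)z'_{t,j},\qquad r_t=\bar Mz_t-\sum_ja_{t,j},\qquad K_j^*=\mathbb E\,a_{t,j}^{\otimes4}.$$
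Note that $a_{t,j}$ lies in band $j$. The exit tests of the cell are:

- the tests of $\Sigma[r]$ and of $\Sigma[\bar Mz]$, with tolerance $\tau_0$;
- the tests $(\Pi,\tau_j)$ for $\Pi\in\mathcal P(K_j^*)$ and $1\le j\le m$.

**Lemma 3.2.** (Full Cells Are Balanced)
Let $c_1$ be small enough. If the frame is valid for $h$ and $w=Ph$ passes the exit tests of a full cell, then the cell is $\alpha$-balanced for $h$, where $\alpha=c_2/m^4$ and $0<c_2\le1$ is an absolute constant.

*Proof.* Let $L_t=\langle w,\bar Mz_t\rangle=\langle h,x_t\rangle/\Phi$, and write $\|L\|_p=(\mathbb E|L_t|^p)^{1/p}$. We show that $\|L\|_2$ is at least of order $\sigma$, and that $L$ is close to a variable whose 4-norm is $O(m\sigma)$.

*Moments of the cell.* A batch adds to $K_j$ a moment tensor $U$ with $\|U\|_F\le n/d^2$. By (2),
$$0\le\|K_j+U\|_F^2-\|K_j\|_F^2\le4C_1\sigma^2\frac n{d^2}\|K_j\|_F+\frac{n^2}{d^4}.$$
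Summing over the batches, the final tensor satisfies
$$\|K_j\|_F^2\le4C_1\sigma^2n\|K_j\|_F+n^2/d^2 .$$
Since $1/d\le\sigma^2$, we get $\|K_j\|_F\le C\sigma^2n$.

By (1), admitted points also satisfy $z_t^\top Xz_t\le3\sigma\|X\|_F$. The same summation gives $\|X\|_F\le7\sigma n$ for the final $X$. Therefore
$$\|\Sigma[z]\|_F\le7\sigma,\qquad\|\Sigma[z_j']\|_F\le C\sigma,\qquad\|K_j^*\|_F\le C\sigma^2.\tag{3}$$
The second bound follows from $\mathbb E_{s,t}\langle z'_{s,j},z'_{t,j}\rangle^2\le(\mathbb E_{s,t}\langle z'_{s,j},z'_{t,j}\rangle^4)^{1/2}=\|K_j\|_F/n$. The third holds because $\bar M(I-\Pi_j)$ is a contraction.

*Lower bound.* Jensen's inequality with weights $\Lambda_{ii}$ gives
$$\operatorname{tr}(\bar M^2\Lambda^2)=\sum_i\Lambda_{ii}\,\Lambda_{ii}^{1+1/q}\ge\sigma^{2+2/q}\ge\sigma^2/2 .$$
Apply (1) first to $w$ and then to each $z_t$:
$$\|L\|_2^2\ge\tfrac12\mathbb E\,z_t^\top\bar M\Lambda\bar Mz_t-7\theta\sigma^2\ge\sigma^2/8-8\theta\sigma^2\ge\sigma^2/9 .$$

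*Approximation.* Lemma 2.1 and (3) give vectors $w_j'$ with $|w_j-w_j'|^2\le C_1\tau_j$ and $K_j^*(w_j')\le C\sigma^4$. So $F_t=\sum_j\langle w_j',a_{t,j}\rangle$ satisfies $\|F\|_4\le Cm\sigma$, and
$$L_t-F_t=\langle w,r_t\rangle+\sum_j\langle w_j-w_j',a_{t,j}\rangle .$$
Let $\eta=\sqrt{\theta\Gamma}=\sqrt{c_1}/m^2$, so that $\theta\le\eta\le1$. Since $\|\Sigma[a_j]\|\le\mu_j$, each term of the sum has mean square at most $C_1\tau_j\mu_j=C_1\eta\sigma^2$.

For the first term, (3) gives $\mathbb E|\Pi_jz'_{t,j}|^2\le C\sigma^2/\mu_j$. Together with (2), this yields
$$\operatorname{tr}(\Lambda\Sigma[r])\le\sum_j\frac{\sigma\Gamma}{R_j}\,\mathbb E|r_{t,j}|^2\le C\sum_j\frac{\sigma\Gamma}{R_j}\Big(\tau_j+\frac{\sigma^2}{\mu_j}\Big)\le Cm\eta\sigma^2 .$$
As the bands are orthogonal, we also have
$$\|\Sigma[r]\|\le2\|\Sigma[z]\|+2\sum_j\|\Sigma[a_j]\|\le Cm\sigma .$$
By (1), $\mathbb E\langle w,r_t\rangle^2\le Cm\eta\sigma^2$. Altogether, for small $c_1$,
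$$\|L-F\|_2\le Cm\sqrt\eta\,\sigma=Cc_1^{1/4}\sigma\le\sigma/12 .$$

*Conclusion.* Let $\pi$ be the fraction of rounds with $|L_t|\ge\sigma/6$. Splitting $L$ according to this event and using Hölder's inequality,
$$\sigma/3\le\|L\|_2\le\sigma/6+\sigma/12+Cm\sigma\,\pi^{1/4}.$$
Hence $\pi\ge c_2/m^4$. On these rounds $|\langle h,x_t\rangle|\ge\Phi\sigma/6\ge\rho_S/(6\sqrt d)$, where $S$ is the cell. □

## 3.3 The Sorting Algorithm

The algorithm grows a tree of frames from the root frame. A node is a *leaf* if $\Phi<1$, and it then keeps a single list. Every other node is *internal* and fills cells one after another. Its cell number $i=0,1,\dots$ has capacity $d^2\,2^{\lfloor i/g\rfloor}$, where $g=\lceil1/\delta\rceil$.

The algorithm can see which test a point fails. It cannot see which test $h$ fails, so it tries all of them.

**Algorithm 1:** Sorting into Lists

Send every round to the root. A node that receives round $t$ acts as follows.

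1. If it is a leaf, add $t$ to its list and stop.
2. Send $t$ to all of its comparator children created so far.
3. If $Qx_t$ passes the entry tests of the current batch, add $t$ to the current cell. Otherwise pick a failed test and send $t$ to a data child for that test that is valid for $x_t$. Each batch has its own data children.
4. If the cell is now full, create the comparator children for all of its exit tests and open the next cell.

The lists are the cells and the lists of the leaves. Membership of round $t$ is settled as soon as $x_t$ is seen.

**Theorem 3.3.** (Guarantee for Algorithm 1)
On any stream of $n\le T$ points in the unit ball, algorithm 1 creates at most $N_T$ lists. For every $h\in\mathcal H$, some of these lists are pairwise disjoint, are $\alpha$-balanced for $h$, and together contain all but $\delta n+N_T$ rounds.

*Proof.* We first count the nodes. An internal node opens at most $g(2+\log_2T)$ cells. Each cell has $d^2$ families of entry tests and one family of exit tests. By lemma 2.1, for each $0\le j\le m$ the node has at most $\exp(CR_j\theta^{-2}\ell_T)$ children coming from tests of tolerance $\tau_j$.

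Since $\tau_j\ge\theta R_j/\sqrt d$, we can choose $\beta=C\sqrt d\,\theta^{-3}\ell_T$ such that every node has at most $e^\beta$ children and
$$\sum_{\text{children}}e^{-\beta\tau}\le\tfrac12,$$
where $\tau$ is the tolerance of the test that produced the child.

Let $\Theta_v$ be the sum of the tolerances on the path to node $v$. By induction, the sum of $e^{-\beta\Theta_v}$ over the nodes at depth $i$ is at most $2^{-i}$. By lemma 3.1, internal nodes have $\Theta_v\le10q\ln(2B)$. So there are at most $2\exp(10\beta q\ln(2B))$ internal nodes. Since $\theta^{-3}=Cm^{12}d^{3/(2m)}$, there are at most $N_T$ nodes and lists.

Now fix $h$. By lemma 3.1, every node is valid for all points that it receives. We select lists recursively from the root, visiting only nodes that are valid for $h$.

At a leaf we select its list, which has $\rho_S\le\Phi<1$. At an internal node, let $S^*$ be the first cell that is either not full at the end of the stream or has an exit test that $Ph$ fails. We do the following.

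- Select all cells before $S^*$. They are balanced by lemma 3.2.
- Visit the data children of all batches of these cells and of $S^*$.
- If $S^*$ is full, also visit one of its comparator children that is valid for $h$.

That comparator child receives exactly the rounds that reach the node after $S^*$ is completed. So the rounds received by the node are partitioned into the selected cells, the cell $S^*$, and the rounds received by the visited children. It follows that the selected lists are disjoint and miss only the cells $S^*$.

The cells before cell $i$ have total size at least $gd^2(2^{\lfloor i/g\rfloor}-1)$. Hence $|S^*|$ is at most $d^2$ plus $\delta$ times the total size of the cells selected at its node. Summing over the visited nodes completes the proof. □

### Computational Complexity

A cell only needs the running second moments of $(z_t,z_t')$ and the tensors $K_j$. All its tests can be computed from these. Algorithm 1 therefore takes time $N_T$ per round.

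## 3.4 The Square Root Is Necessary

With $m=\lceil\ln d\rceil$, theorem 3.3 uses $\exp(\tilde O(\sqrt d))$ lists. The set disjointness example of [3] (see also [15]) shows that this is optimal up to logarithmic factors in the exponent, even offline.

**Proposition 3.4.** (Lower Bound on the Number of Lists)
Let $0<\alpha\le1$ and $s=\lfloor\sqrt{\alpha d}/2\rfloor$, and suppose $1\le s\le B$. Consider the stream of all vectors $\mathbf 1_A/\sqrt s$ with $A\subseteq\{1,\dots,d\}$ and $|A|=s$. Suppose that a family of lists contains, for every $h\in\mathcal H$, disjoint $\alpha$-balanced lists that cover half of the stream. Then it has at least $2^{s-2}$ members.

*Proof.* Take $h=\sqrt s\,\mathbf 1_{A'}$ for a uniformly random $s$-set $A'$. The inner products are the integers $|A\cap A'|$, and at most a fraction $s^2/d\le\alpha/4$ of them are nonzero. So disjoint balanced lists with $\rho_S\ge1$ cover at most a quarter of the stream. Lists with $\rho_S=0$ must then cover at least a quarter.

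If the sets in a list have a union of size at most $d/2$, the list holds at most a $2^{-s}$ fraction of the stream. Otherwise it has $\rho_S=0$ with probability at most $2^{-s}$. Each list thus contributes at most $2^{-s}$ to the expected fraction covered by lists with $\rho_S=0$. □

# 4 Robust Online Learning Algorithms

We use two known results.

**Least squares** ([2, 26]; theorem 11.8 in [7]). For features $\psi_t\in[-1,1]^D$ and labels $y_t\in[-1,1]$, the Vovk–Azoury–Warmuth forecaster takes time $O(D^2)$ per round. Over at most $T$ rounds it satisfies, for every $\vartheta\in\mathbb R^D$,
$$\sum_t(\hat y_t-y_t)^2\le\sum_t(\langle\vartheta,\psi_t\rangle-y_t)^2+|\vartheta|^2+D\ln(1+T).\tag{4}$$

**Sign polynomials** (lemma 25 in [14]). For $\rho\ge1$ and $0<\xi<1/2$ there is a polynomial $\varsigma$ of degree $O(\rho\ln(1/\xi))$ that is bounded by $1$ in absolute value on $[-\rho,\rho]$ and is within $\xi$ of $\operatorname{sign}(s)$ for $1\le|s|\le\rho$. We call $\rho$ its range and $\xi$ its accuracy.

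## 4.1 Regression

Let $\ell=\ln(dB/\delta)$ and
$$N=\exp\big(Cm^{12}d^{\frac12+\frac3{2m}}\ell^3\big).$$

**Algorithm 2:** Least Squares on Lists

Set $r=\lceil Cm^2\sqrt d\,\ell\rceil$. Restart every $T_0$ rounds, where $T_0$ is chosen in the proof below. In round $t$:

1. If $|x_t|>1$, predict $0$ and ignore the round.
2. Pass $x_t$ to algorithm 1.
3. Form $\psi_t$, with one entry $\mathbf 1[t\in S]\,\phi(x_t)$ for each list $S$ and each monomial $\phi$ of degree at most $r$.
4. Predict with the Vovk–Azoury–Warmuth forecaster on $\psi_t$, and update it with $y_t$ clipped to $[-1,1]$.

Lists are numbered in order of creation. Entries of lists that do not yet exist are zero.

**Theorem 4.1.** (Robust Regret Bound for Algorithm 2)
Algorithm 2, run with a small constant multiple of $\delta$, is deterministic and takes time $N$ per round. For every $T$, every data stream and every set $\mathcal I$ as in definition 1.1,
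$$\text{Robust-Regret}_T(\mathcal H,\mathcal I)\le Cm^4k+\delta T+N .$$

*Proof.* We first analyze a run of at most $T$ rounds without restarts. Fix $h\in\mathcal H$, write $s_t=\langle h,x_t\rangle$, and take the disjoint balanced lists from theorem 3.3. Let
$$W=1+\alpha^{-1/2},\qquad\rho=6W\sqrt d .$$
Call one of these lists *low* if $\rho_S\le\rho$, and *high* otherwise.

Let $\varsigma$ have range $\rho+3$ and accuracy $\delta/\rho$. Put
$$\chi(s)=\tfrac14\big(\varsigma(s+3)-\varsigma(s-3)\big)^2,\qquad\varphi(s)=s\chi(s).$$
The degree of $\varphi$ is at most $r$. On $[-\rho,\rho]$ we have $0\le\chi\le1$, with $\chi\ge1-2\delta$ for $|s|\le2$ and $\chi\le1/\rho$ for $|s|\ge4$. Hence, for $|s|\le\rho$ and $|y|\le1$,
$$|\varphi(s)|\le4,\qquad(\varphi(s)-y)^2\le(s-y)^2+24\delta .\tag{5}$$
For $|s|\ge2$ the second inequality holds because $\varphi(s)$ lies between $0$ and $s$, and $|y|\le|s-y|$.

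Let $f_t=\varphi(s_t)$ on the low lists and $f_t=0$ elsewhere. As the lists are disjoint, $f_t=\langle\vartheta,\psi_t\rangle$ for one fixed $\vartheta$. Expanding $\varphi$ in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^r$. So each list contributes a block of norm at most $(CBd)^r$ to $\vartheta$. There are at most $(d+1)^r$ monomials, and so the last two terms of (4) are at most $N_T$.

On an outlier the learner's loss is nonnegative, and the loss of $f_t$ against the clipped label is at most $25$. Thus (4) gives
$$\sum_{t\in\mathcal I}(\hat y_t-y_t)^2\le\sum_{t\in\mathcal I}(f_t-y_t)^2+25k+N_T .$$
We split the sum on the right into three parts. On the low lists we use (5). The rounds outside the selected lists contribute at most $\delta T+N_T$.

It remains to treat the union $U$ of the high lists. At least $\alpha|U|$ of its rounds have $|s_t|\ge W$. Each of these is an outlier or has $(s_t-y_t)^2\ge1/\alpha$. Hence
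$$\sum_{t\in\mathcal I\cap U}(f_t-y_t)^2\le|U|\le\frac k\alpha+\sum_{t\in\mathcal I\cap U}(s_t-y_t)^2 .$$
Adding the three parts, the robust regret of the run is at most $(25+1/\alpha)k+25\delta T+N_T$.

Finally, take
$$T_0=\Big\lceil\exp\big(C'm^{12}d^{\frac12+\frac3{2m}}\ell^3\big)\Big\rceil .$$
Then $\ell_{T_0}\le C\ell+\ln C'$, so a large constant $C'$ ensures $N_{T_0}\le\delta T_0$. Summing over the $\lceil T/T_0\rceil$ runs gives the bound $(25+1/\alpha)k+26\delta(T+T_0)$. Replacing $\delta$ by $\delta/26$ completes the proof. □

A constant $m\ge3/(2\gamma)$ gives the bound in the abstract, and $m=\lceil\ln d\rceil$ gives the last row of table 1. The algorithm uses neither $k$ nor $T$. With $\delta=\epsilon$ and constant $m$, it therefore has robust regret $O(\epsilon T)+N$ in both $\epsilon$-contamination scenarios of [25].

**Remark.** The linear dependence on $k$ is optimal, as in [12]. Present the same unit vector $k$ times, each time with a label $\pm1$ opposite in sign to the prediction, and let all later data be zero. Declaring the rounds with the less frequent label to be outliers gives robust regret at least $k/2$.

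## 4.2 Classification

Since algorithm 1 does not use the labels, the same lists also serve for halfspaces.

**Theorem 4.2.** (Mistake Bound for Halfspaces)
There is a randomized online algorithm, taking time $N$ per round, with the following guarantee. Fix any stream with labels in $\{-1,1\}$. Suppose that, for some $h\in\mathcal H$, all but $k$ rounds satisfy $|x_t|\le1$ and $y_t\langle h,x_t\rangle\ge1$. Then the expected number of mistakes is at most
$$Cm^4k+\delta T+N .$$

The proof is given in appendix B.

# 5 Conclusion

We showed that the search over all ways of leaving out data points can be replaced by $\exp(\tilde O(d^{1/2+\gamma}))$ lists that are built online. This gives a dimension-free cost per outlier in online regression and classification, with no probabilistic assumption on the data. The fourth-moment condition that batch estimators assume is here enforced by the algorithm, list by list.

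The result concerns computational complexity, and the algorithms are not practical. Their predictions are not linear functions, the additive term in the regret is as large as the running time, and $\ln B$ appears in the exponent. Proposition 3.4 limits only methods based on balanced lists. It remains open whether another method can go below the exponent $1/2$, and whether the dependence on $\ln B$ can be made polynomial.

## References

[1] J. Alman, S. Patel and R. A. Servedio. *Learning Functions of Halfspaces*. 2026. arXiv: 2603.08700.

[2] K. S. Azoury and M. K. Warmuth. "Relative loss bounds for on-line density estimation with the exponential family of distributions". In: *Machine Learning* 43 (2001).

[3] L. Babai, P. Frankl and J. Simon. "Complexity classes in communication complexity theory". In: *FOCS* (1986).

[4] B. Barak, P. K. Kothari and D. Steurer. "Quantum entanglement, sum of squares, and the log rank conjecture". In: *STOC* (2017).

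[5] A. Beygelzimer, S. Kale and H. Luo. "Optimal and adaptive algorithms for online boosting". In: *ICML* (2015).

[6] A. Blum. "Separating distribution-free and mistake-bound learning models over the Boolean domain". In: *SIAM Journal on Computing* 23 (1994).

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] S. Chen, F. Koehler, A. Moitra and M. Yau. "Online and distribution-free robustness: regression and contextual bandits with Huber contamination". In: *FOCS* (2021).

[9] A. Daniely. "Complexity theoretic limitations on learning halfspaces". In: *STOC* (2016).

[10] I. Diakonikolas, D. M. Kane and L. Ren. *Faster Algorithms for Agnostically Learning Disjunctions and their Implications*. 2025. arXiv: 2504.15244.

[11] J. Dunagan and S. Vempala. "A simple polynomial-time rescaling algorithm for solving linear programs". In: *STOC* (2004).

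[12] T. van Erven, S. Sachs, W. M. Koolen and W. Kotłowski. "Robust online convex optimization in the presence of outliers". In: *COLT* (2021). arXiv: 2107.01881.

[13] M. A. Fischler and R. C. Bolles. "Random sample consensus". In: *Communications of the ACM* 24 (1981).

[14] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. *Quantum singular value transformation and beyond*. 2018. arXiv: 1806.01838.

[15] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. *Disjoint pairs in set systems and combinatorics of low rank matrices*. 2024. arXiv: 2411.13510.

[16] A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio. "Agnostically learning halfspaces". In: *SIAM Journal on Computing* 37 (2008).

[17] M. Kearns and M. Li. "Learning in the presence of malicious errors". In: *SIAM Journal on Computing* 22 (1993).

[18] A. Klivans, P. K. Kothari and R. Meka. "Efficient algorithms for outlier-robust regression". In: *COLT* (2018).

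[19] E. H. Lieb and W. E. Thirring. "Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities". In: *Studies in Mathematical Physics*. Princeton University Press, 1976.

[20] S. Lovett. "Communication is bounded by root of rank". In: *Journal of the ACM* 63 (2016).

[21] G. Pisier. "Remarques sur un résultat non publié de B. Maurey". In: *Séminaire d'Analyse Fonctionnelle* (1980–1981).

[22] R. A. Servedio. "Smooth boosting and learning with malicious noise". In: *Journal of Machine Learning Research* 4 (2003).

[23] S. Shalev-Shwartz, O. Shamir and K. Sridharan. "Learning kernel-based halfspaces with the 0-1 loss". In: *SIAM Journal on Computing* 40 (2011).

[24] *Subexponential-Time Agnostic Learning of Halfspace Compositions*. Preprint. arXiv: 2612.42369.

[25] F. Tiedemann. *Robust Online Learning*. Master thesis, Leiden University, 2020.

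[26] V. Vovk. "Competitive on-line statistics". In: *International Statistical Review* 69 (2001).

[27] J. Zhang and A. Cutkosky. *Unconstrained Robust Online Convex Optimization*. 2025. arXiv: 2506.12781.

# A Tests for a Moment Tensor

Here we prove lemma 2.1. We use a version of Maurey's sampling method [21].

**Lemma A.1.** (Sparse Sketches)
For integers $n,s\ge1$ and a radius $\rho>0$, there is an explicit set of at most $(3n^2)^s$ vectors in $\mathbb R^n$ with the following property. Every $y$ with $|y|\le\rho$ is the mean of a random element $\hat y$ of the set whose covariance is at most $(2\rho^2/s)I$.

*Proof.* By scaling let $\rho=1$. Let $a_i$ be $|y_i|$ rounded up to a positive multiple of $1/n$. Then $\sum_i|y_i|a_i\le2$. Draw $2\operatorname{sign}(y_i)e_i/a_i$ with probability $|y_i|a_i/2$, and $0$ with the remaining probability. This vector has mean $y$ and second moment $\operatorname{diag}(2|y_i|/a_i)\preceq2I$. It lies in a fixed set of $2n^2+1$ vectors. Average $s$ independent copies. □

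*Proof of lemma 2.1.* The case $K=0$ is trivial. By homogeneity we may assume $\sigma=1/R$ and $\|K\|_F=R^2$. The tolerance is then $\theta$, and we must find $y$ with $|z-y|^2\le C\theta$ and $K(y)\le C$.

We put the identity in $\mathcal P(K)$. Since $\operatorname{tr}\Lambda\le1$, this gives $|z|^2\le3$.

*Step 1: removing heavy directions.* As an operator on symmetric matrices, $K$ is positive semidefinite. So $K=\sum_i\lambda_iE_i\otimes E_i$, with orthonormal symmetric matrices $E_i$, eigenvalues $\lambda_i\ge0$ and $\sum_i\lambda_i^2=R^4$. Let $J=\{i:\lambda_i>R/\theta\}$. Then
$$|J|\le\theta^2R^2,\qquad\sum_{i\in J}\lambda_i\le\theta R^3 .$$
The quadratic form
$$y\mapsto R^{-2}\|K(y,\cdot,\cdot,\cdot)\|_F^2+(\theta R)^{-1}\sum_{i\in J}\lambda_i|E_iy|^2$$
has trace at most $2R^2$. Let $V_0$ be the span of its eigenvectors with eigenvalue above $2/\theta^2$, and let $\Pi_0$ project onto $V_0$. Then $\dim V_0\le\theta^2R^2$. Every $y\perp V_0$ with $|y|^2\le3$ satisfies
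$$\|K(y,\cdot,\cdot,\cdot)\|_F^2\le6R^2/\theta^2,\qquad\sum_{i\in J}\lambda_i|E_iy|^2\le6R/\theta .\tag{6}$$

*Step 2: a proximal step.* Let $\varepsilon=\theta/144$, and let $y$ minimize $\frac12|y-z|^2+\frac\varepsilon4K(y)$ over $V_0^\perp$. Put
$$\kappa=K(y),\qquad v=K(y,y,y,\cdot),\qquad u=z-\Pi_0z-y .$$
The optimality condition is $u=\varepsilon(I-\Pi_0)v$, which gives $\langle u,y\rangle=\varepsilon\kappa$. Therefore
$$|y|^2+2\varepsilon\kappa+|u|^2=|z-\Pi_0z|^2\le3,\qquad\langle u,z\rangle=|u|^2+\varepsilon\kappa .\tag{7}$$
In particular (6) applies to $y$, and $\kappa\le216/\theta$. We will improve this to $\kappa\le C$.

Let $b_i=\sqrt{\lambda_i}\,y^\top E_iy$, so that $\sum_ib_i^2=\kappa$. Write
$$H=K(y,y,\cdot,\cdot)=\sum_i\sqrt{\lambda_i}\,b_iE_i=H_1+H_2,$$
where $H_1$ collects the terms with $i\in J$. Then
$$\|H_1\|_F\le\|H\|_F\le R\sqrt\kappa,\qquad\|H_2\|_F^2\le R\kappa/\theta\le CR/\theta^2 .\tag{8}$$

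*Step 3: linearizing the gradient.* Apply lemma A.1 with $s=\lceil R/\theta^2\rceil$. Take two sketches $\hat y_1,\hat y_2$ of $y$ with radius $\sqrt3$, and one sketch $\hat b$ of $(b_i)_{i\in J}$ with radius $\sqrt{216/\theta}$, all independent. The errors $g_1=\hat y_1-y$ and $g_2=\hat y_2-y$ have covariance at most $(C\theta^2/R)I$. The sketch $\hat b$ has covariance at most $(C\theta/R)I$.

Define the symmetric matrices
$$\hat H=\sum_{i\in J}\sqrt{\lambda_i}\,\hat b_iE_i,\qquad G=K(\hat y_1,\hat y_2,\cdot,\cdot)+2\hat H .$$
By the symmetry of $K$,
$$K(\hat y_1,\hat y_2,y,\cdot)=v+H(g_1+g_2)+K(g_1,g_2,y,\cdot).$$
Substituting $H_1(g_1+g_2)=H_1(\hat y_1+\hat y_2)-2H_1y$, we obtain
$$Gy=v+H_1(\hat y_1+\hat y_2)+\zeta,\tag{9}$$
where
$$\zeta=2(\hat H-H_1)y+H_2(g_1+g_2)+K(g_1,g_2,y,\cdot).$$
By (6) and (8), the three terms of $\zeta$ have mean squared norms at most
$$C\,\frac\theta R\cdot\frac R\theta,\qquad C\,\frac{\theta^2}R\cdot\frac R{\theta^2},\qquad C\,\frac{\theta^4}{R^2}\cdot\frac{R^2}{\theta^2}.$$
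Each is at most $C$. Similarly,
$$G-H-2H_1=K(g_1+g_2,y,\cdot,\cdot)+K(g_1,g_2,\cdot,\cdot)+2(\hat H-H_1),$$
and these three terms have mean squared Frobenius norms at most
$$C\,\frac{\theta^2}R\cdot\frac{R^2}{\theta^2},\qquad C\,\frac{\theta^4}{R^2}\cdot R^4,\qquad C\,\frac\theta R\cdot\theta R^3 .$$
Each is at most $CR^2$. So some outcome of the sketches satisfies
$$|\zeta|\le C_2,\qquad\|G\|_F\le\omega R,\qquad\text{where }\omega=3\sqrt\kappa+C_2 .\tag{10}$$

*Step 4: the tests.* For every possible outcome $(\hat y_1,\hat y_2,\hat b)$ define the following.

- $V_1$ is the span of the vectors $E_i(\hat y_1+\hat y_2)$ for $i\in J$.
- $V_2$ is spanned by eigenvectors of $G$ for its $\lfloor\theta^2R^2\rfloor$ eigenvalues of largest absolute value, or is the whole space if there are fewer.
- $G'$ is $G$ with these eigenvalues set to zero.
- $\Pi$ projects onto $V_0+V_1+V_2$.

Put $\Pi$, and the projections in the tests of $|G'|=(G'^2)^{1/2}$, into $\mathcal P(K)$. These objects depend only on $K$ and the outcome, and not on $z$. There are at most $(3R^4)^{3s}$ outcomes, which gives the stated size and running time.

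*Step 5: conclusion.* Fix an outcome that satisfies (10). Then $\|G'\|\le\|G\|_F/(\theta R)\le\omega/\theta$. The rank of $\Pi$ is at most $3\theta^2R^2$, so $\operatorname{tr}(\Lambda\Pi)\le\sqrt3\,\theta$ by Cauchy–Schwarz. As $z$ passes the tests,
$$|\Pi_0z|^2\le|\Pi z|^2\le5\theta .$$

Let $\bar z=z-\Pi z$. It is orthogonal to $V_0$, $V_1$ and $V_2$, and $H_1(\hat y_1+\hat y_2)\in V_1$. Hence (9) gives
$$\langle u,\bar z\rangle/\varepsilon=\langle v,\bar z\rangle=y^\top G'\bar z-\langle\zeta,\bar z\rangle .\tag{11}$$

Consider the seminorm $[a]=(a^\top|G'|a)^{1/2}$, and put $\nu=|u|/\sqrt\varepsilon$. By (1) and the bound on $\|G'\|$,
$$[z]^2\le3\omega,\qquad[\Pi z]^2\le5\omega,\qquad[\Pi_0z]^2\le5\omega,\qquad[u]^2\le\omega\nu^2/144 .$$
So $[\bar z]\le4\sqrt\omega$ and $[y]=[z-\Pi_0z-u]\le\sqrt\omega\,(4+\nu/12)$. Also $|y^\top G'\bar z|\le[y][\bar z]$. Combining (7) and (11),
$$\nu^2+\kappa=\frac{\langle u,\Pi z\rangle+\langle u,\bar z\rangle}{\varepsilon}\le12\sqrt5\,\nu+16\omega+\frac{\omega\nu}3+\sqrt3\,C_2 .$$

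Now substitute $\omega=3\sqrt\kappa+C_2$. The only term of degree two in $(\nu,\sqrt\kappa)$ on the right is $\nu\sqrt\kappa\le(\nu^2+\kappa)/2$. Thus $\nu^2+\kappa\le C(1+\nu+\sqrt\kappa)$, which implies $\nu^2+\kappa\le C$. Therefore
$$K(y)\le C,\qquad|z-y|^2=|\Pi_0z|^2+\varepsilon\nu^2\le C\theta,$$
and we take $z'=y$. □

# B Mistake Bound for Halfspaces

Here we prove theorem 4.2. We build a weak learner from the lists and boost it with bounded weights, following [5, 22]. Rounds with $|x_t|>1$ are skipped, at a cost of at most $k$ mistakes.

*Proof.* We first consider at most $T$ rounds without restarts. The weak learner is algorithm 2 with its predictions clipped to $[-1,1]$. Clipping preserves (4). Run it on any subsequence of $n$ rounds, and denote its predictions by $g_t$.

Let $\lambda=\alpha/4$, and let $\varsigma$ have range $18\sqrt d+2$ and accuracy $\lambda$. Put
$$\varphi(s)=\tfrac12\big(\varsigma(3s+2)+\varsigma(3s-2)\big).$$
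For $|s|\le6\sqrt d$ we have $|\varphi(s)|\le1$ and $\operatorname{sign}(s)\varphi(s)\ge-\lambda$. If also $|s|\ge1$, then $\operatorname{sign}(s)\varphi(s)\ge1-\lambda$.

Take the lists from theorem 3.3. Those with $\rho_S<1$ contain only outliers. On the others put $f_t=\varphi(6\sqrt d\,\langle h,x_t\rangle/\rho_S)$, and let $f_t=0$ elsewhere. At least $\alpha(n/2-N_T-k)$ rounds have an argument of absolute value at least $1$. Hence
$$\sum_ty_tf_t\ge\alpha(n/2-N_T-k)-\lambda n-2k\ge\lambda n-3k-N_T .$$

As in the proof of theorem 4.1, $\lambda f_t=\langle\vartheta,\psi_t\rangle$ for some $\vartheta$ with $|\vartheta|^2\le N_T$. Expanding the squares in (4) gives
$$\sum_ty_tg_t\ge\lambda\sum_ty_tf_t-\frac{\lambda^2n}2-N_T\ge\frac{\lambda^2n}2-3\lambda k-N_T .\tag{12}$$

Now run $J$ copies of the weak learner. In round $t$, let $g_{t,i}$ be the prediction of copy $i$, and put
$$s_{t,i}=J^{-1/2}\sum_{j\le i}g_{t,j},\qquad p_{t,i}=\frac1{1+\exp(y_ts_{t,i-1})}.$$
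Predict the sign of $s_{t,i-1}$ for a uniformly random $i\in\{1,\dots,J\}$, breaking ties arbitrarily. After $y_t$ is revealed, each copy $i$ keeps the round with probability $p_{t,i}$. Otherwise it returns to its state before the round.

Inequality (12) holds on the rounds kept by each copy. Both $p_{t,i}$ and $g_{t,i}$ are determined before the coins of round $t$ are tossed. Taking expectations therefore gives
$$\mathbb E\sum_tp_{t,i}\,y_tg_{t,i}\ge\frac{\lambda^2}2\,\mathbb E\sum_tp_{t,i}-3\lambda k-N_T .\tag{13}$$

The function $\ln(1+e^{-s})$ is nonnegative and has second derivative at most $1/4$. Applying Taylor's theorem along $y_ts_{t,0},\dots,y_ts_{t,J}$ yields
$$J^{-1/2}\sum_ip_{t,i}\,y_tg_{t,i}\le\ln2+\tfrac18<1 .$$

A mistake made with index $i$ implies $p_{t,i}\ge1/2$. Averaging (13) over $i$, the expected number of mistakes is at most
$$\frac2J\sum_i\mathbb E\sum_tp_{t,i}\le\frac{12k}\lambda+\frac4{\lambda^2}\Big(\frac T{\sqrt J}+N_T\Big).$$
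With $J=\lceil16/(\lambda^4\delta^2)\rceil$ this is at most $Cm^4k+\delta T+N_T$. Restarting and rescaling $\delta$ as in the proof of theorem 4.1 completes the proof. □
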